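\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\title{\LARGE \bf On the Minimum Window Length and Convergence Time of Multivariable Extremum Seeking Control for Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long a network with $n$ inputs and unknown dynamics must be probed before its steady-state gradient can be estimated from the overall cost alone. The plants have a linearization with quadratic remainder. Their transients fall to order $e^{-D}$ within a known time $s(D)$, where $s(D)$ is nondecreasing and $s(D)/D$ is nonincreasing. With exact measurements, the shortest window that guarantees accuracy $\eta$ is asymptotic to $s(n\ln(\Lambda/\eta))$ as $\eta\to0$, uniformly in $n$, where $\Lambda=n\,s(1)/s(n)$. The lower bound covers adaptive and randomized controllers with arbitrarily fast sampling, and polynomial dithers attain it. For exponential transients with time constant $T$ the window is asymptotic to $nT\ln(1/\eta)$, which is also the time needed to step the inputs one by one. For finite memory $T$ it tends to $T$ for every $n$. For noise bounded by $\eta^3/n$, the window is determined up to a constant factor. For smooth, strongly convex, separable costs and sufficiently small noise, the same formula gives the time to locate the optimum to accuracy $\varepsilon$, up to a factor $O(\ln\ln(1/\varepsilon))$. With exact measurements and fixed small $\varepsilon$, this time is $o(n)$ if and only if the transients decay faster than every exponential.
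\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) optimizes the steady-state output of a plant by perturbing its inputs and observing the cost. The classical analysis requires perturbations that are slow compared with the plant \cite{krstic}. Sampled-data schemes wait for the plant to settle after each trial input \cite{teel,khong}. In both cases the plant dynamics set the pace of the optimization.

This matters most in a large network whose overall cost is the only measurement. The usual remedy is to probe all $n$ inputs at once, at different frequencies. Krishnamoorthy \cite{dk} formalized this approach using the fast Fourier transform (FFT) and gave rules for the length of the data window. Two of his requirements conflict. The frequencies must be low enough for the plant to appear static, and far enough apart for the window to resolve them. For a plant with response time $T$, the window therefore grows at least like $nT$, just as if the subsystems were tested in turn. This paper asks whether the product $nT$ is forced by the problem itself, or whether some other probing scheme can let the subsystems settle in parallel.

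The idea behind such a scheme can be seen with two inputs and a plant of finite memory $T$. Apply a small step of height $a$ to the first input, and a ramp of slope $a\rho$ to the second, with $\rho T\ll1$. After time $T$ the cost is, to first order in $a$, a straight line. Its slope gives the second partial derivative, and its level gives the first with error $O(\rho T)$. A parabola accommodates a third input, and so on. All the inputs share one waiting period, but each additional input must be read at a finer scale. If the transients never vanish completely, the wait must be extended until they are below the finest scale. We show that this trade-off is asymptotically the best possible.

Earlier fast ESC schemes use information about the plant structure, such as linear input and output dynamics \cite{ariyur,moase} or the relative degree \cite{guay}, or they fit a frequency response to multisine data \cite{keulen}. Lower bounds for derivative-free optimization, such as \cite{wu}, count evaluations of a static function. They give no bound on time when sampling can be arbitrarily fast. The closest result on time that we know of is that of Zames, Lin and Wang \cite{zames}, who bound the speed at which the impulse response of a single channel can be identified. Here only $n$ numbers are wanted, and any number of output samples can be taken, so counting the unknown impulse response coefficients does not give a bound.

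The main contribution is a formula for the minimum window length, in the worst case over smooth plants with a given settling profile (Theorem~\ref{thm:window}). It is asymptotically exact without noise, and exact up to constants under small bounded noise. The lower bound rests on an inequality that limits the steady-state information carried by one sensor (Lemma~\ref{lem:info}). We then derive the convergence time for separable strongly convex costs, up to a doubly logarithmic factor (Theorem~\ref{thm:opt}), and treat subsystems with unequal time constants (Theorem~\ref{thm:unequal}).

\section{Extremum seeking control using polynomial dither}

Consider a plant with inputs $\mathbf u(t)\in[-2,2]^n$, which is at rest at $\mathbf u=0$ for $t\le0$. The measured cost is
\[
y(t)=\Phi(\mathbf u_t)+\nu(t),\qquad \mathbf u_t(\tau):=\mathbf u(t-\tau),\quad\tau\ge0 .
\]
Here $\Phi$ is an unknown functional on piecewise continuous input histories. The noise satisfies $|\nu|\le\sigma$ and is otherwise arbitrary; in particular it may depend on past inputs. The steady-state cost $J(\mathbf v)$ is the value of $\Phi$ at the constant history $\mathbf v$.

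\begin{assume}[Settling profile]\label{asm:s}
The function $s:[1,\infty)\to[T,\infty)$ is nondecreasing, $s(1)=T>0$, and $s(D)/D$ is nonincreasing.
\end{assume}

The number $s(D)$ is the time in which a transient falls to order $e^{-D}$. Exponential decay corresponds to $s(D)=TD$, and finite memory to $s(D)=T$. The normalized decay rate
\[
\Lambda(D):=TD/s(D)
\]
is nondecreasing and at least one.

\begin{assume}[Plant]\label{asm:plant}
For a known constant $B\ge4$ and all $D\ge1$, the following hold.
\begin{enumerate}[(i)]
\item If two histories agree on $[0,s(D)]$, their values under $\Phi$ differ by at most $nBe^{-D}$.
\item For each $\mathbf v\in[-1,1]^n$ there are signed measures $g_1,\dots,g_n$ with $|g_i|([0,\infty))\le B$ and $|g_i|((s(D),\infty))\le Be^{-D}$, independent of $D$, such that
\[
\Big|\Phi(\mathbf v+\mathbf d)-\Phi(\mathbf v)-\sum_i\int d_i\,dg_i\Big|\le B\sum_i\|d_i\|_\infty^2
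\]
for all histories $\mathbf d$ with $\|d_i\|_\infty\le1$.
\end{enumerate}
\end{assume}

Thus $g_i$ is the impulse response of the $i$th linearized channel, and its total mass is $\partial_iJ(\mathbf v)$. The subsystems may be coupled, and their order is unrestricted.

A \emph{controller} knows $n,s,B,\sigma$ and the required accuracy. It fixes any sampling period $h>0$ and reads $y$ at times $0,h,2h,\dots$. Its input on $(jh,(j+1)h]$ is any piecewise continuous signal, chosen measurably from a random seed and the readings up to time $jh$. The \emph{minimum window length} $W(\eta)$ is the infimum of the times at which some controller can return $\widehat{\nabla J}$ with
\begin{equation}\label{eq:rms}
n^{-1/2}\|\widehat{\nabla J}-\nabla J(0)\|_2\le\eta
\end{equation}
with probability at least $1/2$, for every admissible plant and noise.

To estimate the gradient at $\mathbf v$, we probe the inputs in batches of $k$. The inputs of a batch are labelled $i=0,\dots,k-1$ and receive the dithers
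\begin{equation}\label{eq:dither}
d_i(t)=a\rho^i\,\frac{(t-t_0)^i}{i!},\qquad t_0-S<t\le t_0+H,
\end{equation}
where $S$ is a waiting time and $0<H\le S$. Note that
\begin{equation}\label{eq:amp}
\sum_i\|d_i\|_\infty\le ae^{\rho S}.
\end{equation}
Algorithm~\ref{alg} gives the procedure. An incomplete last batch is padded with dummy inputs.

\begin{algorithm}[h]
\caption{Gradient estimation using polynomial dither}\label{alg}
\begin{algorithmic}[1]
\Require $\mathbf v$, $k$, $a$, $\rho$, $S$, $H$
\State Hold $\mathbf u=\mathbf v$ for time $S$ and read $y_0$. \Comment no wait if the plant is at rest at $\mathbf v$
\For{each batch, in turn}
\State Add \eqref{eq:dither} to the inputs of the batch and hold the others at $\mathbf v$.
\State Read $Y_j=y(t_j)-y_0$ at $t_j=t_0+jH/k$, for $j=0,\dots,k-1$.
\State $Q\leftarrow$ the polynomial of degree less than $k$ with $Q(t_j)=Y_j$
\State $\widehat{\partial_iJ}\leftarrow Q^{(i)}(t_0)/(a\rho^i)$, for $i=0,\dots,k-1$
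\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Polynomials are limits of combinations of sinusoids whose frequencies merge at zero. The algorithm therefore works far below the resolution limit of the FFT. As is usual in super-resolution \cite{donoho}, the required precision grows rapidly with the number of components.
\end{remark}

\section{Window length and convergence analysis}

Unless $T$ is displayed, time is scaled so that $T=1$. Then $s(D)\le D$, and so
\begin{equation}\label{eq:tail}
|g_i|([\tau,\infty))\le Be^{1-\tau},\qquad\tau\ge0 .
\end{equation}

\begin{lemma}[Gradient estimation error]\label{lem:batch}
Let Assumptions~\ref{asm:s} and~\ref{asm:plant} hold. Let $D\ge1$, $S>s(D)$ and $0<\rho\le1/2$, and put
\[
P(t)=\sum_{i<k}\int_{[0,s(D)]}d_i(t-\tau)\,dg_i(\tau),\qquad t_0\le t\le t_0+H .
\]
If $|Y_j-P(t_j)|\le E$ for all $j$, then every input of the batch satisfies
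\begin{equation}\label{eq:err}
|\widehat{\partial_iJ}-\partial_iJ(\mathbf v)|\le Be^{-D}+2eB\rho+\frac{2E}{a}\Big(4\max\Big\{1,\frac{k}{\rho H}\Big\}\Big)^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $S>s(D)$, the function $P$ is a polynomial of degree less than $k$, and
\[
\frac{P^{(i)}(t_0)}{a\rho^i}=g_i([0,s(D)])+\sum_{p=1}^{k-1-i}\rho^p\int_{[0,s(D)]}\frac{(-\tau)^p}{p!}\,dg_{i+p}(\tau).
\]
By \eqref{eq:tail}, each integral has modulus at most $\int_0^\infty\frac{\tau^{p-1}}{(p-1)!}Be^{1-\tau}d\tau=eB$. This accounts for the first two terms of \eqref{eq:err}.

Newton's interpolation formula gives $(Q-P)(t_0+xH/k)=\sum_{j<k}\binom xj\Delta_j$, where the forward differences satisfy $|\Delta_j|\le2^jE$. The $i$th derivative of $\binom xj$ at $x=0$ is the coefficient of $w^j$ in $(\ln(1+w))^i$. Cauchy's estimate on $|w|=1/2$ bounds it by $2^j$. Hence $|(Q-P)^{(i)}(t_0)|\le2\cdot4^{k-1}(k/H)^iE$, which gives the last term.
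\end{proof}

The next lemma limits what any experiment can reveal about the steady-state gains of linear channels with random, exponentially decaying impulse responses. Its proof uses the classical Blaschke--Potapov factors \cite{potapov}.

\begin{lemma}[Steady-state information in one sensor]\label{lem:info}
Let $0<r<1$, let the $Z_{ij}$ be independent standard normal variables, and put
\[
X_i(z)=\sqrt{1-r^2}\,\sum_{j\ge0}r^jZ_{ij}z^j,\qquad i=1,\dots,n .
\]
Let $U_1,\dots,U_n$ be real polynomials. Given the first $N$ coefficients of $\sum_iU_i(z)X_i(z)$, the vector $X(1)$ is Gaussian with a covariance $\Sigma\preceq I$ that satisfies
\begin{equation}\label{eq:det}
\det\Sigma\ge r^{2N}.
\end{equation}
The same holds if the $j$th coefficients of the $U_i$ are chosen as functions of the output coefficients of index less than $j$.
\end{lemma}

\begin{proof}
The prior covariance of $X(1)$ is $I$, so $\Sigma\preceq I$. Put $w=rz$. Let $Z(w)=\sum_jZ_{\cdot j}w^j$, and let $V(w)$ be the row vector with entries $U_i(w/r)$. The data are equivalent to the first $N$ coefficients of $V(w)Z(w)$.

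We construct matrix polynomials $\Theta_j$ with $V\Theta_j=O(w^j)$, starting from $\Theta_0=I$. Write $V\Theta_j=w^j(\mathbf c^{\mathsf T}+O(w))$, and let $\Pi$ be the orthogonal projection onto the span of $\mathbf c$. Set
\[
\Theta_{j+1}=\Theta_j\,(I-\Pi+w\Pi).
\]
Since $\mathbf c^{\mathsf T}(I-\Pi)=0$, we get $V\Theta_{j+1}=O(w^{j+1})$. Each factor is unitary on $|w|=1$, and its determinant is $1$ or $w$. Thus $\Theta:=\Theta_N$ has $\det\Theta(r)\ge r^N$. Moreover, multiplication by $\Theta$ is an isometry $\mathcal M$ of the coefficient space $\ell^2(\mathbb N;\mathbb R^n)$, and all $N$ observed functionals vanish on its range.

Let $\kappa=\sqrt{1-r^2}\,(r^j)_{j\ge0}$, which is a unit vector. For $\mathbf e\in\mathbb R^n$, the variable $\mathbf e^{\mathsf T}X(1)$ is the linear functional of $Z$ with coefficient vector $\mathbf e\otimes\kappa$. Its conditional variance is the squared distance from $\mathbf e\otimes\kappa$ to the span of the observed functionals. This is at least the squared norm of the projection of $\mathbf e\otimes\kappa$ onto the range of $\mathcal M$, namely $\|\mathcal M^*(\mathbf e\otimes\kappa)\|^2$. For every $f$ in the coefficient space,
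\[
\langle\mathcal Mf,\mathbf e\otimes\kappa\rangle=\sqrt{1-r^2}\,\mathbf e^{\mathsf T}\Theta(r)f(r)=\langle f,(\Theta(r)^{\mathsf T}\mathbf e)\otimes\kappa\rangle .
\]
Therefore $\Sigma\succeq\Theta(r)\Theta(r)^{\mathsf T}$, which proves \eqref{eq:det}.

With feedback, each observation is a linear functional of $Z$ determined by the earlier observations. Conditioning on the observations one at a time gives the same Gaussian law as if the realized functionals had been fixed in advance (cf.\ \cite{tww}).
\end{proof}

With $r=e^{-\lambda h}$, inequality \eqref{eq:det} says that the sensor delivers at most $\lambda$ nats per unit time about the steady-state gains. The bound depends on neither the sampling rate nor the number of channels.

To state the main result, let $L=\ln(1/\sigma)$, with $L=\infty$ when $\sigma=0$. Define
\begin{equation}\label{eq:Wstar}
\ell=\ln\frac{\Lambda(\min\{n,L\})}{\eta},\qquad D_*=\min\{n\ell,L\},\qquad W_*(\eta)=\frac{n\ell}{D_*}\,s(D_*).
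\end{equation}
Informally, each input uses up $\ell$ nats of precision, and one wait of length $s(D_*)$ supplies $D_*$ nats.

\begin{theorem}[Minimum window length]\label{thm:window}
Let Assumptions~\ref{asm:s} and~\ref{asm:plant} hold, with $B$ fixed.
\begin{enumerate}[(a)]
\item If $\sigma=0$, then as $\eta\to0$, uniformly in $n$ and $s$,
\[
W(\eta)=(1+o(1))\;s\Big(n\ln\frac{\Lambda(n)}{\eta}\Big).
\]
\item There are an absolute constant $C$ and an $\eta_0(B)>0$ such that, if $\eta\le\eta_0$ and $\sigma\le\eta^3/n$, then
\[
W_*(\eta)/24\le W(\eta)\le C\,W_*(\eta).
\]
\end{enumerate}
Algorithm~\ref{alg} attains both upper bounds, with error at most $\eta$ in every coordinate. In (b) it does so at any $\mathbf v\in[-1,1]^n$ and after any past input. Both lower bounds hold for the subclass of decoupled plants
\begin{equation}\label{eq:hard}
\Phi(\mathbf u_t)=\sum_{i=1}^n\Big(\tfrac12u_i(t)^2+\int u_i(t-\tau)\,d\gamma_i(\tau)\Big),\qquad|\gamma_i|([0,\infty))\le1 .
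\end{equation}
\end{theorem}

\begin{proof}
Write $\Lambda_0=\Lambda(\min\{n,L\})=\eta e^\ell$, and note that $\ell\ge\ln(1/\eta)\ge1$. For both upper bounds take $\rho=\eta/(12B)$. The second term of \eqref{eq:err} is then below $\eta/2$.

\emph{Step 1: Upper bound in (a).} Fix a rational $\zeta\in(0,1/2]$. Use a single batch, with
\[
k=n,\qquad D=(1+\zeta)n\ell,\qquad S=(1+2\zeta)s(n\ell),\qquad H=\zeta S,\qquad t_0=S.
\]
Assumption~\ref{asm:s} gives $s(D)<S\le3n\ell$. The reading times are rational multiples of $S$, so a suitable sampling period exists. The plant starts at rest, so Assumption~\ref{asm:plant}(ii) and \eqref{eq:amp} allow
\[
E=aBe^{\rho S-D}+a^2Be^{2\rho S}
\]
for small $a$. Since $S\ge s(n)$, we have $4\max\{1,n/(\rho H)\}\le48Be^\ell/\zeta$. As $a\to0$, the last term of \eqref{eq:err} therefore tends to a limit that is at most
\[
2B\exp\big(-\ell-(\zeta-3\rho)n\ell+n\ln(48B/\zeta)\big).
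\]
The first term of \eqref{eq:err} is at most $B\eta^{1+\zeta}$. Both bounds are below $\eta/8$ once $\eta$ is small in terms of $\zeta$ and $B$. For small $a$ the error is thus below $\eta$. The duration is $(1+\zeta)(1+2\zeta)s(n\ell)$, and $\zeta$ can be arbitrarily small.

\emph{Step 2: Upper bound in (b).} Let $D_1=\min\{4n\ell,L\}$, so that $\sigma\le e^{-D_1}\le\eta^3/n$. Take
\[
k=\Big\lceil\frac{D_1}{32\ell}\Big\rceil,\qquad D=2D_1,\qquad S=H=\lfloor s(D)\rfloor+1,\qquad a=e^{-D_1/2}.
\]
The reading times are rational. Since $S\le4D_1$, we have $2\rho S\le D_1/16$ for small $\eta_0$. In particular the dithers are bounded by one.

At each reading, including $y_0$, replace the history beyond lag $s(D)$ by the constant $\mathbf v$. This changes $\Phi$ by at most $nBe^{-2D_1}\le e^{-D_1}$. Assumption~\ref{asm:plant}(ii) then allows
\[
E=4e^{-D_1}+Ba^2e^{2\rho S}\le2Be^{-15D_1/16}.
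\]
Next, $k\le\min\{n,L\}$ and $S\ge s(\min\{n,L\})$, so $k/H\le\Lambda_0$. For small $\eta_0$, the power in \eqref{eq:err} is then at most
\[
(48Be^\ell)^{k-1}\le e^{2\ell(k-1)}\le e^{D_1/16}.
\]
The last term of \eqref{eq:err} is therefore at most $4Be^{-3D_1/8}\le4B\eta^{9/8}$, and the first is at most $B\eta^6$. The error is below $\eta$ for small $\eta_0$.

Finally, $S\le2s(2D_1)\le4D_1s(D_*)/D_*$. The duration is at most
\[
S+2S\lceil n/k\rceil\le6Sn/k\le768\,W_*(\eta).
\]

\emph{Step 3: A random plant.} For (a), take any $\zeta\in(0,1/2]$ and $A=1+\zeta$. For (b), take $\zeta=1/2$ and $A=4$. Put
\[
\mu=A\Lambda(D_*),\qquad\lambda=(1+\zeta)\mu,\qquad M=\frac{(1-\zeta)^2n\ell}{\lambda}=\frac{(1-\zeta)^2}{A(1+\zeta)}\,W_*(\eta).
\]
Then $\lambda\ge\Lambda_0\ge1$. Both lower bounds follow if no controller succeeds by time $M$ when $\eta$ is small in terms of $\zeta$.

Fix a controller. We may assume $h\le\zeta/4$, by dividing $h$ by an integer and letting the controller ignore the extra readings. Let $r=e^{-\lambda h}$ and $m=\lceil\zeta/(4h)\rceil$, so that $\zeta/4\le mh\le\zeta/2$.

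We describe one channel and omit its index; the $n$ channels are independent copies. Identify sequences with power series, and let $X$ be as in Lemma~\ref{lem:info}. Regression on $X(1)$ gives
\[
X=X(1)\,q+X^\perp,\qquad q_j=(1-r^2)r^{2j},
\]
where $X^\perp$ is independent of $X(1)$ and $X^\perp(1)=0$. Let $\theta$ be a standard normal variable independent of $X$. Define
\begin{equation}\label{eq:prior}
\gamma=b\,\psi\,(\theta q+\lambda X^\perp),\qquad\psi(z)=\frac1m\sum_{j<m}z^j,\qquad b=\frac{\zeta^2}{26}.
\end{equation}
We regard $\gamma$ as a measure with mass $\gamma_j$ at lag $jh$. Its total mass is $b\theta$.

Write $X^\perp=(1-z)R$, where $R_j=-\sum_{j'>j}X^\perp_{j'}$. The variance of $R_j$ is at most that of $\sum_{j'>j}X_{j'}$, so $\mathbb E|R_j|\le r^{j+1}$. Also $\psi X^\perp=(1-z^m)R/m$. Consider the weighted norm
\[
\|\gamma\|_\mu=\sum_j|\gamma_j|\,e^{\mu\max\{jh-\zeta/2,\,0\}} .
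\]
The factors $\psi$ and $1-z^m$ shift lags by at most $\zeta/2$, so
\begin{align*}
\mathbb E\|\gamma\|_\mu&\le b\sum_jq_je^{\mu jh}+\frac{2b\lambda}m\sum_jr^{j+1}e^{\mu jh}\\
&\le2b+\frac{2b\lambda}{mh(\lambda-\mu)}\le\frac{13b}{\zeta^2}=\frac12 .
\end{align*}
Let $\mathcal A$ be the event that $\|\gamma_i\|_\mu\le1$ for all $n$ channels. By Markov's inequality and independence, $\mathbb P(\mathcal A)\ge2^{-n}$.

\emph{Step 4: Admissibility.} On $\mathcal A$ each $\gamma_i$ has total variation at most one. For $1\le D\le D_*$ we have $s(D)\ge1$ and $\Lambda(D_*)s(D)\ge D$, so
\begin{equation}\label{eq:gtail}
|\gamma_i|((s(D),\infty))\le e^{-\mu(1-\zeta/2)s(D)}\le e^{-A(1-\zeta/2)D}\le e^{-D}.
\end{equation}
Form $\bar\gamma_i$ by moving all mass beyond $s(D_*)$ to the last grid lag not exceeding $s(D_*)$. This preserves the total mass and increases no tail. It also leaves no mass beyond $s(D)$ for $D\ge D_*$. Hence the plant \eqref{eq:hard} with the measures $\bar\gamma_i$ satisfies Assumption~\ref{asm:plant}, and $\nabla J(0)=b\boldsymbol\theta$.

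With an admissible noise, this plant gives the same readings up to time $M$ as the noiseless plant with the measures $\gamma_i$. There are two cases.
\begin{itemize}
\item If $D_*=n\ell$, then $M\le(1-\zeta)s(D_*)<s(D_*)-h$. The altered lags act only on inputs before time zero, which vanish. We take $\nu=0$.
\item Otherwise $D_*=L<\infty$, which occurs only in (b). The middle bound in \eqref{eq:gtail} shows that the two outputs differ by at most $4ne^{-3L}=4n\sigma^3\le\sigma$. We take $\nu$ to be this difference.
\end{itemize}

\emph{Step 5: The remaining uncertainty.} Fix the seed and run the controller on the noiseless plant with the Gaussian measures \eqref{eq:prior}, without conditioning on $\mathcal A$. The terms $u_i^2/2$ are known and can be subtracted.

Suppose first that $\boldsymbol\theta$ had covariance $\lambda^2I$. We could then take $\boldsymbol\theta=\lambda X(1)$, which gives $\gamma_i=b\lambda\psi X_i$. The readings at $h,\dots,Nh$, where $N=\lfloor M/h\rfloor$, would be the data of Lemma~\ref{lem:info} with
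\[
U_i(z)=b\lambda\psi(z)\sum_{j<N}u_i((j+1)h)z^j .
\]
The posterior covariance of $\boldsymbol\theta$ would be $\lambda^2\Sigma$, with $\Sigma\preceq I$ and $\det\Sigma\ge e^{-2\lambda M}$. The actual prior differs from this one by a density proportional to $\exp(-(1-\lambda^{-2})\|\boldsymbol\theta\|_2^2/2)$. The actual posterior is therefore Gaussian with inverse covariance
\[
\lambda^{-2}\Sigma^{-1}+(1-\lambda^{-2})I .
\]

Write the eigenvalues of $\Sigma$ as $e^{-2x_i}$. Then $x_i\ge0$ and $\sum_ix_i\le\lambda M=(1-\zeta)^2n\ell$. Hence the number $K$ of indices with $x_i\le(1-\zeta)\ell$ is at least $\zeta n$. Since $e^\ell=\Lambda_0/\eta$ and $\lambda\ge\Lambda_0\ge1$, the inverse posterior variance along each of these eigenvectors is at most
\[
1+\lambda^{-2}e^{2(1-\zeta)\ell}\le2\eta^{2\zeta-2}.
\]
The posterior density of the corresponding $K$ coordinates is thus at most $(\eta^{2\zeta-2}/\pi)^{K/2}$.

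Success in \eqref{eq:rms} requires these coordinates to lie in a ball of radius $\eta\sqrt n/b$ determined by the data. The volume of that ball is at most $(2\pi e\eta^2/(\zeta b^2))^{K/2}$. The probability of success is therefore at most
\[
\Big(\frac{2e\,\eta^{2\zeta}}{\zeta b^2}\Big)^{K/2}\le8^{-n},
\]
once $\eta$ is small in terms of $\zeta$. Average over the data and the seed, and then condition on $\mathcal A$. The probability of success is at most $4^{-n}$. By Step 4, some admissible plant and noise give success probability at most $4^{-n}<1/2$.
\end{proof}

\begin{remark}[Step tests]\label{rem:step}
Let $s(D)=TD$ and $\sigma=0$. Raise the inputs one after another by a small amount $a$, at intervals $S\ge T$, and divide the successive changes in the cost by $a$. By \eqref{eq:tail}, the error is $O(Be^{-S/T})$ as $a\to0$. Thus $S=T\ln(1/\eta)+O(T)$ suffices. By Theorem~\ref{thm:window}(a), no multiplexing scheme improves on this even in the leading constant.
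\end{remark}

\begin{remark}[The FFT window]
A channel with impulse response $\frac12(\delta_0+\delta_\tau)$, where $\tau\le T$, has steady-state gain one and amplitude response $|\cos(\omega\tau/2)|$. In a window of length $M$, at least half of any $n$ distinct positive FFT bins have $\omega\ge\pi n/M$. The amplitude estimator of \cite{dk} therefore needs $M$ of order at least $nT/\sqrt\eta$ in the worst case, for every settling profile.
\end{remark}

We now turn from one gradient estimate to the whole optimization.

\begin{assume}[Steady-state cost]\label{asm:cost}
On $[-1,1]^n$ we have $J(\mathbf v)=\sum_i\xi_i(v_i)$, with $1/B\le\xi_i''\le B$ and $|\xi_i'''|\le B$. Each $\xi_i'$ vanishes at some $u_i^*\in[-1,1]$.
\end{assume}

Define the \emph{convergence time} $M_{\rm opt}(\varepsilon)$ in the same way as $W$, but over the plants that also satisfy Assumption~\ref{asm:cost}, and with \eqref{eq:rms} replaced by $n^{-1/2}\|\hat{\mathbf u}-\mathbf u^*\|_2\le\varepsilon$.

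\begin{theorem}[Convergence time]\label{thm:opt}
Let Assumptions~\ref{asm:s}--\ref{asm:cost} hold. There are $C,\varepsilon_0>0$, depending only on $B$, such that for $\varepsilon\le\varepsilon_0$ and $\sigma\le\varepsilon^4/n$,
\[
W_*(\varepsilon)/24\le M_{\rm opt}(\varepsilon)\le C\,W_*(\varepsilon)\ln\ln(1/\varepsilon).
\]
The factor $\ln\ln(1/\varepsilon)$ can be omitted if $s(D)=TD$, or if the $\xi_i$ are restricted to be quadratic. For $\sigma=0$, a fixed profile $s$ and fixed $\varepsilon\le\varepsilon_0$,
\[
M_{\rm opt}(\varepsilon)=o(n)\ \text{ as }n\to\infty\quad\Longleftrightarrow\quad s(D)/D\to0\ \text{ as }D\to\infty .
\]
\end{theorem}

\begin{proof}
The plants \eqref{eq:hard} satisfy Assumption~\ref{asm:cost} with $\mathbf u^*=-\nabla J(0)$. The lower bound therefore follows from Theorem~\ref{thm:window}.

For the upper bound, run Algorithm~\ref{alg} repeatedly with the parameters of Step 2, and project every update onto $[-1,1]^n$. Suppose that $|v_i-u_i^*|\le\delta$ for all $i$. Choose $v_i'=v_i\pm\delta$ in $[-1,1]$, and estimate the gradient at $\mathbf v$ and $\mathbf v'$ to accuracy $\delta^2$. The resulting difference quotient $c_i$ is within $(2B+2)\delta$ of every value of $\xi_i''$ between $v_i$ and $u_i^*$. For $\delta\le\delta_0(B)$ we have $c_i\ge1/(2B)$, and the Newton step $v_i-\widehat{\partial_iJ}/c_i$ has error at most
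\[
2B(2B+3)\delta^2\le\delta^{3/2}.
\]
We also take $\delta_0\le\eta_0$.

To start, use gradient steps of size $1/B$ with gradient accuracy $\eta_1=\delta_0^{3/2}/(2B)$. Each turns an error $e$ into at most $(1-B^{-2})e+\eta_1/B$. A number of steps depending only on $B$ brings the error below $\delta_0^{3/2}$. Then apply the Newton step with $\delta=\varepsilon^{(2/3)^j}$, where $j$ descends to $1$ from the largest index with $\delta\le\delta_0$. The final error is at most $\varepsilon$.

This uses $O(\ln\ln(1/\varepsilon))$ gradient estimates. For small $\varepsilon_0$, each has accuracy parameter $\eta\ge\varepsilon^{4/3}$, so $\sigma\le\eta^3/n$. As a function of $\ell$, the quantity $W_*$ is nondecreasing and $W_*/\ell$ is nonincreasing. Hence $W_*(\eta)\le\frac43W_*(\varepsilon)$, and the upper bound follows.

If $s(D)=D$, then $W_*(\eta)=n\ln(1/\eta)$, and the durations of the Newton steps are bounded by a geometric series. If the $\xi_i$ are quadratic, two estimates suffice: one at $0$ and one at $(1,\dots,1)$, each with accuracy a small constant times $\varepsilon$.

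Finally, for $\sigma=0$ we have $W_*/n=\ell/\Lambda(n\ell)$. If $\Lambda$ is unbounded, this is at most $\ln(\Lambda(n)/\varepsilon)/\Lambda(n)$, which tends to zero. If $\Lambda$ is bounded, it stays bounded away from zero.
\end{proof}

Remark~\ref{rem:step} might suggest that unequal time constants simply add. They do not, because fast subsystems can be tested while slow ones are settling.

\begin{theorem}[Unequal time constants]\label{thm:unequal}
Let $\sigma=0$ and $\eta\le\eta_0$. Consider the plants that satisfy Assumption~\ref{asm:plant}(ii) with the profile $s_i(D)=T_iD$ for channel $i$, where $T_1\ge\dots\ge T_n$. The least time in which, with probability at least $1/2$, every coordinate of $\nabla J(0)$ can be found to within $\eta$ is
\[
\Theta\Big(\ln(1/\eta)\,\max_{1\le j\le n}jT_j\Big),
\]
with constants depending only on $B$.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:window}(b) to the first $j$ channels with $T=T_j$, and let the other channels be known and static.

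For the upper bound, put $R=\max_jjT_j$ and fix $\delta\in(0,1/2]$. Assign level $p\ge0$ to the channels with $R4^{-p-1}<T_i\le R4^{-p}$. There are at most $4^{p+1}$ of them. For each $p$, divide the interval $(0,36R\ln(1/\delta)]$ into $36\cdot4^p$ equal slots. For $1\le d\le p$, discard the last $2d$ slots of level $p$ inside each slot of level $p-d$. The discarded fraction is at most $\sum_{d\ge1}2d\,4^{-d}=8/9$, so at least $4^{p+1}$ slots remain.

Give each channel of level $p$ one of the remaining slots. Apply a pulse of height $a\delta^{-p}$ during that slot and read $y-y(0)$ at its end. By \eqref{eq:tail}, a pulse that ended at least $j$ slots of its own level earlier contributes at most $eB\delta^j$ times its height to the linearized output.

Divide a reading of level $p$ by $a\delta^{-p}$. The channel's own pulse gives $\partial_iJ(0)+O(\delta)$, and earlier pulses of the same level give $O(\delta)$. Level $p-d$ gives $O(\delta^d)$ because its pulses are smaller. Level $p+d$ gives $\delta^{-d}O(\delta^{2d})$ because of the discarded slots. The total error is $O(\delta)$, plus a nonlinear remainder that vanishes as $a\to0$. Take $\delta$ to be a small constant times $\eta$.
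\end{proof}

To summarize, with exact measurements the $n$ partial derivatives take as long to estimate as a single transient takes to fall to $(\eta/\Lambda(n))^n$. Noise limits the useful depth of this wait to $L$, after which the inputs must be served in batches.

\section{Case examples}

The table evaluates \eqref{eq:Wstar} for several profiles. The first three entries are asymptotically exact. The last is exact up to constants when $\eta\le\eta_0$ and $\sigma\le\eta^3/n$.

\begin{center}
\begin{tabular}{llll}
\toprule
Transients & $s(D)$ & Noise & $W_*(\eta)$\\
\midrule
$e^{-t/T}$ & $TD$ & none & $nT\ln(1/\eta)$\\
$e^{-(t/T)^2}$ & $T\sqrt D$ & none & $T\sqrt{n\ln(\sqrt n/\eta)}$\\
finite memory & $T$ & none & $T$\\
finite memory & $T$ & $e^{-L}$ & $T\max\{1,\ \frac nL\ln(\min\{n,L\}/\eta)\}$\\
\bottomrule
\end{tabular}
\end{center}

Dynamic versions of the two applications in \cite{dk} fall on opposite sides of the dichotomy in Theorem~\ref{thm:opt}.

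\subsection{Example 1: Wind farm with wake delays}
Suppose that the power of each turbine is a smooth function of its own input and of delayed upstream inputs, with unknown delays of at most $T$. Suppose also that the first two derivatives are uniformly bounded, and that each turbine interacts with a bounded number of others. Then Assumption~\ref{asm:plant} holds with $s(D)=T$ and with $B$ independent of $n$. With exact measurements, Algorithm~\ref{alg} obtains the whole gradient in little more than the longest delay. With small noise, the number of turbines served per delay is of order $\min\{n,L/\ell\}$. The benefit thus grows only logarithmically with the precision of the sensor. By Theorem~\ref{thm:window}(b), no method can do better by more than a constant factor on the whole finite-memory class.

\subsection{Example 2: Heat exchanger network with thermal lags}
Suppose that the branches are known only to settle exponentially with time constant $T$. Under the hypotheses of Theorem~\ref{thm:opt}, the convergence time is of order $nT\ln(1/\varepsilon)$. Faster sampling, a more precise sensor and different dither signals all leave this order unchanged. An improvement requires further sensors or further knowledge of the plant.

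\section{Conclusion}
This paper determined the minimum window for gradient estimation from a single cost measurement, for plants satisfying Assumptions~\ref{asm:s} and~\ref{asm:plant}. The result is asymptotically exact without noise and exact up to constants under small bounded noise. For separable strongly convex costs and exact measurements, exponential decay marks the boundary between linear and sublinear convergence time in the number of inputs. The factor $\ln\ln(1/\varepsilon)$ in Theorem~\ref{thm:opt} remains open for general profiles. The lower bounds concern the worst case over dynamics of unrestricted order, so they do not exclude faster methods for known low-order models. Stochastic noise, which simultaneous probing can help to average, is not treated here.

\end{document}
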